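# GREEDY BOTTOM-UP SEGMENTATION SATISFIES A RATE-OPTIMAL ORACLE INEQUALITY FOR EVERY SIGNAL IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

Greedy bottom-up segmentation repeatedly merges the two neighbouring regions whose union increases the residual sum of squares the least. We analyse it for an arbitrary signal $f\in\mathbb R^T$ observed in iid standard Gaussian noise. For every $k$, its fit with $\min(4k,T)$ regions has expected squared error at most a universal constant times $b_k(f)+k\log(eT/k)$, where $b_k(f)$ is the squared error of the best approximation of $f$ with at most $k$ constant pieces. A penalised choice of the number of regions attains the best of these bounds in $O(T\log T)$ operations. Up to constants, this is the guarantee of exhaustive penalised least squares, and it is minimax optimal over step signals with $k\ge3$ pieces. The noise assumption matters. For a bounded iid noise law depending on $T$, and a signal with three change-points, every fit on the greedy path has squared error at least $T^{1/6}$ with probability tending to one, while the tail-greedy Unbalanced Haar estimator has error $O(\log^2T)$.

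*Keywords and phrases:* bottom-up methods, Ward's method, tail-greediness, Unbalanced Haar wavelets, oracle inequality.

## 1. Introduction.

Merging similar neighbours is one of the oldest ways of segmenting a sequence. With a least-squares criterion it is the method of Ward (1963) under an adjacency constraint. It is used in stratigraphy (Grimm, 1987), time series mining (Keogh et al., 2001) and genomics (Ambroise et al., 2019), and it is a standard search strategy in change-point analysis (Truong, Oudre and Vayatis, 2020).

We study it in the model
$$X_t=f_t+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$
where $T\ge2$ and, except in Theorem 3.4, the $\varepsilon_t$ are iid $N(0,1)$. Nothing is assumed about the deterministic signal $f$. Errors are measured in the squared Euclidean norm $\|\cdot\|^2$, without division by $T$.

Two lines of earlier work are relevant. The first optimises over all partitions. Penalised least squares has risk at most a constant times
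$$\min_{1\le k\le T}\{b_k(f)+k\log(eT/k)\},\tag{2}$$
where $b_k(f)$ is the squared distance from $f$ to the signals with at most $k$ constant pieces (Birgé and Massart, 2001; Lebarbier, 2005). Related results for general signals are due to Boysen et al. (2009) and Li, Guo and Munk (2019). These estimators are computed by dynamic programming.

The second line builds a single hierarchy of partitions from the bottom up. Fryzlewicz (2007) described the greedy hierarchy, heuristically, as an adaptive Unbalanced Haar transform. Our starting point is Fryzlewicz (2018), whose Tail-Greedy Unbalanced Haar (TGUH) transform merges a fixed proportion of the regions in each pass. Its tree has logarithmic depth, which gives the error bound $O(N\log^2T)$ for step signals with $N\ge1$ change-points. That paper regards multiple merges per pass as the source of this guarantee, and notes that the greedy algorithm lacks one.

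Bottom-up methods have since been developed for linear trends (Maeng and Fryzlewicz, 2024), for high-dimensional data (Maeng, Wang and Fryzlewicz, 2026) and for nonparametric change-point detection (Park et al., 2026). Acharya et al. (2016) also merge many pairs per pass, and their error bound contains a term of order $\sqrt{kT}\log T$. For Ward's method itself, Großwendt, Röglin and Schmidt (2019) give approximation ratios without the adjacency constraint. Randriamihamison, Vialaneix and Neuvial (2021) examine how the constraint destroys the monotonicity of the merge costs. We know of no published oracle inequality for the greedy algorithm.

We prove that the unmodified greedy hierarchy attains (2) for every $f$. Its $T$ nested partitions are therefore as good for estimation, up to a constant, as all $2^{T-1}$ partitions. Compared with the TGUH bound, this removes the assumption that $f$ is a step signal and replaces $N\log^2T$ by the order $N\log(eT/N)$.

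The obstacle is what we call a *sweep*. A large region that has crossed a change-point may go on absorbing small neighbours, each at low cost, until it has accumulated a large bias. Tail-greediness limits the number of such steps. Without it, upper bounds on noise averages cannot exclude a sweep, as Theorem 3.4 shows.

Our proof uses the fact that Gaussian noise is also sufficiently large in places. A stretch of noise typically contains a short bump that cannot be absorbed until almost all the boundaries beyond it have disappeared. This makes a sweep of any given window unlikely. We then show that a large total bias forces many disjoint windows to be swept, and that these windows can be described by a bounded number of symbols each, on average. A union bound over the descriptions loses no logarithmic factor.

Section 2 defines the estimators, Section 3 states the results and Section 4 discusses their scope. All proofs are in Appendix A.

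## 2. Methodology.

**2.1. *Greedy Unbalanced Haar transformation.*** For $\theta\in\mathbb R^T$ and an interval $I$, let $\bar\theta_I$ be the mean of $\theta$ over $I$. For adjacent intervals $A,B$, define the detail coefficient
$$d_\theta(A,B)=\Big(\frac{|A||B|}{|A|+|B|}\Big)^{1/2}(\bar\theta_A-\bar\theta_B).$$
We call $d_X^2(A,B)$ the *cost* of the pair. It is the increase in the residual sum of squares caused by merging $A$ and $B$. The algorithm has two steps.

1. Let $\mathcal P_T$ be the partition into single points.
2. For $m=T,\dots,2$, obtain $\mathcal P_{m-1}$ from $\mathcal P_m$ by merging an adjacent pair of least cost, with any fixed rule for ties.

The members of these partitions are called *regions*. Any two regions are nested or disjoint. Let $\Pi_m$ replace a vector by its means over the regions of $\mathcal P_m$, and put $\hat f_m=\Pi_mX$.

For each merge, $d_\theta(A,B)$ is the inner product of $\theta$ with an Unbalanced Haar vector, and the vectors of different merges are orthonormal. A merge changes at most two costs, so the usual heap implementation produces the whole hierarchy in $O(T\log T)$ operations.

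**2.2. *Two stopping rules.*** Put $\varphi(m)=m\log(eT/m)$, which is increasing on $[1,T]$. The penalised rule takes
$$\hat m\in\arg\min_{1\le m\le T}\{\|X-\hat f_m\|^2+\kappa\varphi(m)\}.\tag{3}$$
The residual sums of squares are cumulative sums of the costs, so this requires $O(T)$ further operations.

The threshold rule stops at the first partition $\mathcal P_{\tilde m}$ in which all adjacent pairs cost more than $\lambda^2$, with $\tilde m=1$ if this never happens. It coincides with the connected thresholding of Fryzlewicz (2018), which retains a coefficient if it or one of its descendants exceeds $\lambda$ in magnitude. Indeed, all earlier merges cost at most $\lambda^2$. Every later merge either joins two regions of $\mathcal P_{\tilde m}$ or has a descendant that does.

## 3. Theoretical behaviour.

Throughout, $C$ and $c$ denote positive universal constants whose values may change. The main result concerns the hierarchy itself.

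**THEOREM 3.1.** *In model (1) with iid standard normal errors, let $f\in\mathbb R^T$, $1\le k\le T$ and $m=\min(4k,T)$. Then*
$$\mathbb E\|f-\Pi_mf\|^2\le\mathbb E\|\hat f_m-f\|^2\le C\{b_k(f)+k\log(eT/k)\}.$$

The quantity $\|f-\Pi_mf\|^2$ is the sum of the squared detail coefficients of the true signal over all but the last $m-1$ merges. Thus the basis selected from noisy data represents $f$ sparsely whenever some partition does. Both stopping rules adapt to the best $k$.

**THEOREM 3.2.** *In model (1) with iid standard normal errors, let $\hat m$ be given by (3) with $\kappa\ge32$. For every $f\in\mathbb R^T$,*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le C\kappa\min_{1\le k\le T}\{b_k(f)+k\log(eT/k)\}.$$

For a signal with $k$ pieces and fixed $\kappa$, the bound is of order $k\log(eT/k)$, whatever the sizes and spacings of the jumps. This is the minimax order for $k\ge3$ (Gao, Han and Zhang, 2020). If $f$ has total variation at most $v$, then $b_k(f)\le Tv^2/k^2$. The same estimator then has mean squared error per observation of order at most $(v\log T/T)^{2/3}+\log T/T$.

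The next result allows the threshold $\lambda_1=2\{(1+\delta)\log T\}^{1/2}$ used by Fryzlewicz (2018).

**THEOREM 3.3.** *In model (1) with iid standard normal errors, let $\delta>0$ and $\lambda\ge\lambda_1$. There is a constant $C_\delta$, depending only on $\delta$, such that for every $f\in\mathbb R^T$,*
$$\mathbb E\|\hat f_{\tilde m}-f\|^2\le C_\delta\min_{1\le k\le T}\{b_k(f)+k\lambda^2\}.$$

Finally, these theorems do not hold uniformly over iid sub-Gaussian noise laws, even with additional logarithmic factors.

**THEOREM 3.4.** *For each large $T$ there are a signal with three change-points and a mean-zero law on $[-1,1]$, both depending on $T$, with the following property. If the errors in (1) are iid with this law, then with probability tending to one,*
$$\min_{1\le m\le T}\|\hat f_m-f\|^2\ge T^{1/6}\qquad\text{and}\qquad\|\tilde f-f\|^2\le C_{\rho,\delta}\log^2T .$$
*Here $\tilde f$ is the TGUH estimator with any fixed merging proportion $\rho$ and connected thresholding at $\lambda_1$.*

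## 4. Discussion.

These results identify what tail-greediness contributes. Under Gaussian noise it is not needed for speed or for optimal rates. Its benefit is robustness to the noise law, and Theorem 3.4 shows that this benefit can be polynomial in $T$.

The constants in our proofs are large, and $\kappa=32$ is not a practical recommendation. The hierarchy is unchanged when the data are rescaled, so the noise variance is needed only for stopping. We do not determine whether TGUH with a fixed $\rho$ also attains (2). Our argument uses the fact that every merge is a cheapest one, which fails for TGUH.

## APPENDIX A: PROOFS

### A.1. Preliminaries.

For an interval $I$, write
$$Q_\theta(I)=|I|\bar\theta_I^2,\qquad V_\theta(I)=\sum_{t\in I}(\theta_t-\bar\theta_I)^2 .$$
For adjacent intervals $A,B$, in either order,
$$\tfrac12\min(|A|,|B|)(\bar\theta_A-\bar\theta_B)^2\le d_\theta^2(A,B)\le\min(|A|,|B|)(\bar\theta_A-\bar\theta_B)^2,\tag{4}$$
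$$d_\theta^2(A,B)=V_\theta(A\cup B)-V_\theta(A)-V_\theta(B)=Q_\theta(A)+Q_\theta(B)-Q_\theta(A\cup B).\tag{5}$$
Thus $V_\theta$ is superadditive, $Q_\theta$ is subadditive, and $d_\theta^2(A,B)\le Q_\theta(A)+Q_\theta(B)$. From (4),
$$d_\theta^2(A,B)\le2Q_\theta(A)+2\min(|A|,|B|)\bar\theta_B^2 .\tag{6}$$
In particular,
$$Q_\theta(A)\le K|A|\ \text{ and }\ Q_\theta(B)\le K(|A|+|B|)\quad\Longrightarrow\quad d_\theta^2(A,B)\le6K|A|.\tag{7}$$

We extend $\varepsilon$ to an iid sequence on $\mathbb Z$ when convenient. For $s=1,2,4,\dots$ and $i\in\mathbb Z$, the *box* $(s,i)$ is the family of intervals with length in $[s,2s)$ and first point in $(is,(i+1)s]$. Any two members intersect, and all lie in the *support* $(is,(i+3)s]$.

Put $\nu(v)=v^{1/2}e^{-v/2}$. This is the familiar order of the exceedance rate of Gaussian scan statistics (Siegmund and Venkatraman, 1995). The next lemma collects standard estimates.

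**LEMMA A.1.**

*(i) There is a random variable $\xi\ge0$, with $\mathbb P(\xi>x)\le2e^{-x/4}$ for $x\ge0$, such that $\sum_{I\in\mathcal Q}Q_\varepsilon(I)\le8\varphi(|\mathcal Q|)+\xi$ for every partition $\mathcal Q$ of $\{1,\dots,T\}$ into intervals.*

*(ii) In an interval of $D$ points, let $\mathcal N(v)$ be the largest number of disjoint subintervals with $Q_\varepsilon>v$. Then $\mathbb E\mathcal N(v)\le CD\nu(v)$ for $v\ge1$.*

*(iii) The maximum of $Q_\varepsilon$ over a box exceeds $v$ with probability at most $2e^{-v/24}$.*

**Proof.** (i) There are at most $e^{\varphi(q)}$ partitions into $q$ intervals. For each, the sum is $\chi^2_q$, and $\mathbb Ee^{\chi_q^2/4}=2^{q/2}$. The smallest admissible $\xi$ therefore satisfies
$$\mathbb P(\xi>x)\le e^{-x/4}\sum_q2^{q/2}e^{-\varphi(q)}\le2e^{-x/4}.$$

(ii) There are at most $8vD$ intervals shorter than $8v$. Each exceeds the level with probability at most $Cv^{-1/2}e^{-v/2}$.

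For $i\ge0$, shrink an interval $I$ with length in $[8v2^i,16v2^i)$ to its largest subinterval $I_0=(a,b]$ with $a,b\in2^i\mathbb Z$. Then $|I_0|\ge6v2^i$. There are at most $CDv2^{-i}$ possible $I_0$, and disjoint intervals give different ones. Moreover,
$$Q_\varepsilon(I)^{1/2}\le Q_\varepsilon(I_0)^{1/2}+\zeta,$$
where $|I_0|^{1/2}\zeta$ is the sum of the largest absolute partial sums over the $2^i$ points on the two sides of $I_0$.

The variable $\zeta$ is independent of $Q_\varepsilon(I_0)$, and $\sqrt v\,\zeta$ has sub-Gaussian tails with universal constants. The normal hazard rate is at most $2\sqrt v$ on $(-\infty,\sqrt v\,]$. Hence the right-hand side exceeds $\sqrt v$ with probability at most
$$2\{1-\Phi(\sqrt v)\}\,\mathbb Ee^{2\sqrt v\zeta}\le Cv^{-1/2}e^{-v/2}.$$
Summing over $I_0$ and $i$ proves (ii).

(iii) The maximum is at most $4/s$ times the largest squared partial sum over the $3s$ points of the support. Apply Doob's exponential inequality. ∎

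### A.2. Sweeps are unlikely.

Let $W$ be an interval of $D$ points with a chosen direction. Number its points $1,\dots,D$ in that direction, which we call rightwards. Fix a level $g_W\in\mathbb R$ and put
$$Y=X-g_W,\qquad h=f-g_W\ \text{ on }W,\qquad H=\sum_{t\in W}h_t^2 .$$
We say that $W$ is *swept at offset* $\Delta>0$ if the regions containing point $1$ have the following two properties.

- **(S1)** Those of their right ends that lie in $W$, together with $0$ and $D$, leave no gap longer than $D/100$.
- **(S2)** Each such region $S$ with right end in $[D/10,D]$ satisfies $\Delta\le|\bar Y_S|\le19\Delta$.

The regions in (S2) are called *fronts*.

**PROPOSITION A.2.** *For each $p\in(0,1)$ there is $M_p$ such that the following holds. If*
$$D\ge M_p\qquad\text{and}\qquad D\Delta^2\ge M_p(\log D+H),\tag{8}$$
*then the event that $W$ is swept at offset $\Delta$ is contained in an event of probability at most $p$ that depends only on $(\varepsilon_t)_{t\in W}$.*

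**Proof.** In a sweep, let $x_1<x_2<\cdots$ be the right ends in (S1). Each $B_i=(x_i,x_{i+1}]$ is a region that is absorbed by the region containing point $1$. Every region that meets $[2,0.9D]$ and does not contain point $1$ lies in some $B_i$, and hence in $W$.

Let $G$ be the deterministic set of points $x\in[0.2D,0.4D]$ such that
$$\sum_{t\in W,\ |t-x|\le j}h_t^2\le\Delta^2j/100\qquad\text{for all }j\ge1.\tag{9}$$
By the Hardy–Littlewood maximal inequality, (9) fails at no more than $CH/\Delta^2$ points. Thus $|G|\ge D/10$ when $M_p$ is large.

*Step 1: offsets bounded away from zero.* Fix $\Delta_0>0$ and suppose that $\Delta\ge\Delta_0$. Call $x$ quiet if $Q_\varepsilon(I)\le\Delta_0^2j/100$ for all $j\ge1$ and all intervals $I\subset[x-j,x+j]$.

Šidák's (1967) inequality bounds the Gaussian measure of an intersection of symmetric slabs from below by the product of their measures. Here the product is positive, since the failure probabilities are summable. Quiet points therefore form a stationary process of positive density. Its covariances tend to zero because an iid sequence is mixing. By Chebyshev's inequality, $G$ contains a quiet point with probability tending to one as $|G|\to\infty$, uniformly in $G$. We use quietness only for intervals inside $W$.

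If $x\in G$ is quiet, then $Q_Y(I)\le\Delta^2j/25$ for $I\subset W\cap[x-j,x+j]$. In a sweep, a front $S$ absorbs some $B=B_i$ containing $x$. Let $B'$ be the right neighbour of $B$ at that moment. Then (7) and (4) give
$$d_Y^2(B,B')\le\tfrac6{25}\Delta^2|B|,\qquad d_Y^2(S,B)\ge\tfrac12|B|(\Delta-\Delta/5)^2=\tfrac8{25}\Delta^2|B|.$$
This contradicts greediness and proves the proposition for $\Delta\ge\Delta_0$. From now on we may assume that $\Delta$ is as small, and $D$ as large, as we wish in terms of $p$.

*Step 2: finding a bump.* Let $a_0$ be a large constant depending on $p$. Define $u_D\ge1$ by $D\nu(u_D)=a_0$, so that $\log D\le u_D\le3\log D$ for large $D$. Put
$$u=\min(u_D,\Delta^{-1/5}),\qquad r=\lceil u^6\rceil .$$
We may take $u$ as large as we wish in terms of $p$ and $a_0$. Choose a deterministic $G'\subset G$ with $|G'|=\lceil a_0/(20\nu(u))\rceil\le e^u$.

For $x\in G'$ and an integer $1\le s\le u/48^2$, let $I_*=(x,x+s]$. Let $\mathcal E(x,s)$ be the event that all of the following hold.

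- (a) $\sum_{t\in I_*}\varepsilon_t\ge\{s(u+3)\}^{1/2}$.
- (b) For $j\le s$, the sums of $(\varepsilon_t-\bar\varepsilon_{I_*})^2$ over the first $j$ and over the last $j$ points of $I_*$ are each at most $32j$.
- (c) For $j\le2r$, the sums of $\varepsilon_t^2$ over the $j$ points before and over the $j$ points after $I_*$ are each at most $32j$.
- (d) Every interval among the $2r$ points before $I_*$, or the $2r$ points after it, has $Q_\varepsilon\le u/100$.

Gaussian means are independent of residuals, so (a), (b) and the pair (c), (d) are independent. The reverse martingale inequality gives $\mathbb P(\sup_jj^{-1}\sum_{t=1}^j\varepsilon_t^2>v)\le1/v$. Using it with $v=8$ from both ends of $I_*$ shows that (b) has probability at least $3/4$. Using it with $v=32$, together with a union bound for (d), shows that (c) and (d) hold with probability at least $1/2$. Hence
$$\sum_s\mathbb P\{\mathcal E(x,s)\}\ge cu\cdot u^{-1/2}e^{-u/2}=c\nu(u).$$

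Distinct events $\mathcal E(x,s)$ and $\mathcal E(x',s')$ with $|x-x'|\le r$ are mutually exclusive. If the two bumps are disjoint, (d) is violated. If they overlap, an initial or final part of one lies immediately outside the other. The noise mean of that part is at least $48-\sqrt{32}$ by (a) and (b), and at most $\sqrt{32}$ by (c), which is impossible.

Divide $W$ into blocks of $r$ points. The events associated with every sixth block depend on disjoint sets of errors, and one residue class of blocks contains at least a sixth of $G'$. The probability that no $\mathcal E(x,s)$ occurs is therefore at most $e^{-ca_0}$. Fix $a_0$ so that this is at most $p/4$.

We also require that, from each end of every candidate $I_*$, all outward noise sums of length $j\ge r$ within $W$ have magnitude at most $j/u^2$. This fails with probability at most
$$Cue^u\sum_{j\ge r}e^{-j/(2u^4)}\le p/4.$$

Outside these two exceptional events, choose a bump $I_*$ whose event occurs, and put $\mu=\bar Y_{I_*}$. By (9) and $\Delta\le u^{-5}$, the norm of $h$ within distance $3r$ of $x$ is at most $u^{-2}$. Its outward sums of length $j\ge r$ have magnitude at most $j/u^2$. Consequently:

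- **(B1)** $Q_Y(I_*)\ge u+2$ and $\mu\ge48$.
- **(B2)** Conditions (b) and (c) hold for $Y$, with $36$ in place of $32$.
- **(B3)** Condition (d) holds for $Y$, with $u/96$ in place of $u/100$.
- **(B4)** Outward sums of $Y$ of length $j\ge r$ within $W$ have magnitude at most $2j/u^2$.

*Step 3: the bump survives until all costs exceed $u$.* Suppose that $W$ is swept. Consider the first merge that removes one of the two boundaries of $I_*$. It joins a region $A$ outside $I_*$ to a region $B\subset I_*$. Call $A$ long if $|A|\ge u^3$, and short otherwise. Fronts are long. A long $A$ satisfies $|\bar Y_A|\le1/u$, by (S2), (B3) or (B4).

If $A$ is short, let $A'$ be its other neighbour. We claim that
$$d_Y^2(A,A')\le\min(216|A|,\ u/24).\tag{10}$$
If $|A'|\le r$, this follows from (B2), (B3), (6) and (7). Otherwise $|\bar Y_{A'}|\le4/u^2$. This holds by (S2) if $A'$ is a front, and by (B2) and (B4) if it is not. Then (6) bounds the cost by $2Q_Y(A)+2$, which again gives (10).

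If $B\ne I_*$, its other neighbour $B'$ lies in $I_*$. Applying (7) to $Y-\mu$ gives
$$d_Y^2(B,B')\le216|B|.\tag{11}$$

In all cases $|\bar Y_A|\le6$ and $|\bar Y_B-\mu|\le6$, so
$$d_Y^2(A,B)\ge\tfrac14\mu^2\min(|A|,|B|)\ge576\min(|A|,|B|).\tag{12}$$
Since $(A,B)$ is a cheapest pair, (10) rules out $|A|\le|B|$. Then (11) forces $B=I_*$. The cost in (12) is now at least $u/4$, so (10) forces $A$ to be long. Therefore
$$d_Y^2(A,B)=Q_Y(I_*)\frac{|A|}{|A|+s}\Big(1-\frac{\bar Y_A}{\mu}\Big)^2\ge(u+2)(1-u^{-2})\Big(1-\frac1{24u}\Big)>u .$$
Just before this merge, all adjacent pairs cost more than $u$, and the region containing point $1$ ends at or before $0.4D$.

*Step 4: what the rest of the sweep requires.* Let $R_1,\dots,R_q$ be the regions of that partition contained in $(0.4D,D]$. They form a *stable sequence*: they are consecutive, and $d_Y^2(R_j,R_{j+1})>u$ for all $j$. Put $\Sigma=\sum_jQ_Y(R_j)$.

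The intervals $B_i\subset[0.5D,0.9D]$ have total length at least $D/3$ and are absorbed later. When a front $S$ absorbs $B_i$, let $B_i'\subset B_{i+1}$ be the right neighbour of $B_i$. By (S2), (4), greediness and (5),
$$\Delta^2|B_i|\le4d_Y^2(S,B_i)+2Q_Y(B_i)\le6Q_Y(B_i)+4Q_Y(B_i').$$
The $B_i$ are disjoint unions of the $R_j$, and so are the $B_i'$. Summation and subadditivity give
$$D\Delta^2\le30\,\Sigma.\tag{13}$$

*Step 5: stable sequences have small $\Sigma$.* We show that, outside an event of probability $p/2$, no stable sequence in $W$ satisfies (13).

Suppose first that $u=\Delta^{-1/5}$. Of any two neighbours, at least one has $Q_Y>u/2$. For such an interval, $Q_Y\le4Q_h+4Q_\varepsilon\mathbb I\{Q_\varepsilon>u/8\}$. Hence
$$\Sigma\le u/2+8H+8\Xi,\qquad\text{where}\quad\Xi=\frac u8\,\mathcal N(u/8)+\int_{u/8}^\infty\mathcal N(v)\,dv .$$
Lemma A.1(ii) gives $\mathbb E\Xi\le CDe^{-u/20}$, whereas $D\Delta^2=Du^{-10}$. For large $u$, we have $\Xi\le D\Delta^2/1000$ with probability at least $1-p/2$. Since $u\le3\log D$, (13) then contradicts (8) for large $M_p$.

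Now suppose that $u=u_D$. Call an interval *exceptional* if it is of one of the following types.

1. $Q_\varepsilon>u-1$. By Lemma A.1(ii), with probability at least $1-p/4$ there are at most $Ca_0/p$ disjoint intervals of this type.
2. $Q_h>u/1000$. There are at most $1000H/u$ disjoint intervals of this type.
3. $Q_h>1/(16u)$ and $Q_\varepsilon>u/10$. There are at most $Cu$ relevant scales, so at most $Cu^2H$ boxes have a support on which $\sum h_t^2>1/(16u)$. Each contains an interval with $Q_\varepsilon>u/10$ with probability at most $2e^{-u/240}$. By Markov's inequality, with probability tending to one as $u\to\infty$ there are at most $H/u$ disjoint intervals of this type.

An interval that is not exceptional satisfies $Q_Y^{1/2}\le\sqrt u-1/(4\sqrt u)$. If two such intervals $R,R'$ are neighbours in a stable sequence, then (4) gives
$$\sqrt u<\sqrt u-\frac1{4\sqrt u}+\Big(\frac{u|R|}{|R'|}\Big)^{1/2}.$$
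Their lengths thus differ by a factor of at most $16u^2$. Also $d_h^2(R,R')\le u/500$, so $Q_\varepsilon(R)+Q_\varepsilon(R')\ge d_\varepsilon^2(R,R')>0.9u$.

Four consecutive non-exceptional members would therefore have $\sum Q_\varepsilon>1.8u$. For some power of two $s$, each would have length at least $s$, and all would lie in an interval of length $\lceil Cu^6\rceil s$ starting at a multiple of $s$. There are at most $4D$ such containing intervals over all $s$.

Fix one containing interval. The maximum of $(\sum Q_\varepsilon)^{1/2}$ over four disjoint subintervals of its intersection with $W$, each of length at least $s$, is a $1$-Lipschitz function of $\varepsilon$. Its mean is at most $C\sqrt{\log u}$, by Lemma A.1(iii) applied to $Cu^6$ boxes. Gaussian concentration shows that it exceeds $\sqrt{1.8u}$ with probability at most $e^{-0.8u}$. Since $D\le a_0e^{u/2}$, the union bound tends to zero.

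Finally, $Q_\varepsilon\le6\log D$ on all subintervals of $W$, with probability at least $1-2/D$. Altogether, with probability at least $1-p/2$, every stable sequence has $q\le C(a_0/p+H/u)$, and hence
$$\Sigma\le2H+12q\log D\le C(a_0/p)(\log D+H).$$
Again (13) contradicts (8) for large $M_p$. All the exceptional events depend only on the noise in $W$. ∎

### A.3. Locating a sweep.

Consider an interval $J$ of $n$ points on which a step signal $g$ has mean $g_0$. Extend it by mass $y$ at level $g_L$ on the left and mass $z$ at level $g_R$ on the right. This increases $V_g$ by
$$F(y,z)=\min_\mu\{n(g_0-\mu)^2+y(g_L-\mu)^2+z(g_R-\mu)^2\}=\frac{ny\alpha^2+nz\beta^2+yz\gamma^2}{n+y+z},\tag{14}$$
where $\alpha=|g_L-g_0|$, $\beta=|g_R-g_0|$ and $\gamma=|g_L-g_R|$. We allow real $y,z\ge0$. The minimiser $\mu$ is the mean of the extended interval, and
$$\partial_yF=(g_L-\mu)^2,\qquad\partial_zF=(g_R-\mu)^2 .$$
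We call $|g_L-\mu|$ and $|g_R-\mu|$ the left and right offsets.

**LEMMA A.3.** *Fix $\tau>0$.*

*(i) There are at most three integer pairs $(y',z')$, determined by $n,g_0,g_L,g_R,\tau$, each with $F(y',z')\ge\tau/18$, such that every integer pair with $F(y,z)\ge\tau/3$ dominates one of them coordinatewise.*

*(ii) Let $(y,z)$ move along a continuous, coordinatewise nondecreasing path from a point with $F<\tau/3$ to a point with $F\ge64\tau$. Then the coordinate of one side traverses an interval $[\omega,\omega+\ell]$, and while it is in the interior of that interval, the offset of that side lies in $[2\Delta,18\Delta]$. Here $\ell\Delta^2\ge\tau/32$, and $\omega,\ell,\Delta$ are determined by the side and by $n,g_0,g_L,g_R,\tau$.*

**Proof.** (i) By (14), one of $\alpha^2\min(n,y)$, $\beta^2\min(n,z)$ and $\gamma^2\min(y,z)$ is at least $\tau/9$. Take, respectively,
$$(\lceil\tau/(9\alpha^2)\rceil,0),\qquad(0,\lceil\tau/(9\beta^2)\rceil),\qquad(\lceil\tau/(9\gamma^2)\rceil,\lceil\tau/(9\gamma^2)\rceil).$$
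Keeping the two relevant terms in the minimum in (14) gives $F(y',z')\ge\tau/18$.

(ii) Suppose first that $n\alpha^2>4\tau$ and $n\beta^2>4\tau$. Put $y_*=\tau/\alpha^2$ and $z_*=\tau/\beta^2$, both less than $n/4$. Initially $y<y_*/2$ and $z<z_*/2$, because $F(y_*/2,0)$ and $F(0,z_*/2)$ are at least $4\tau/9$. Since $F\le y\alpha^2+z\beta^2$, one coordinate eventually reaches its starred value. Say $z$ does so first. Until then,
$$|\mu-g_0|\le\frac{\tau}{n\alpha}+\frac{\tau}{n\beta}\le\frac\beta2 .$$
Take $\omega=\ell=z_*/2$ and $\Delta=\beta/4$. The other side is symmetric.

Otherwise, by symmetry, assume that $n\alpha^2\le4\tau$. Put $x=n+y$ and $w=\min(x,z)$, and let $\mu^-$ be the mean of $J$ with only its left extension. Then $|\mu^--g_L|=n\alpha/x\le2\sqrt{\tau/x}$, and
$$F=\frac{ny}{x}\alpha^2+\frac{xz}{x+z}(g_R-\mu^-)^2 .$$
Initially this gives $\gamma\sqrt w<(2+\sqrt{2/3})\sqrt\tau$. At the end it gives $\gamma\sqrt w\ge(\sqrt{60}-2)\sqrt\tau$. Thus $\gamma>0$, and $w$ traverses $[w_*,2w_*]$, where $w_*=16\tau/\gamma^2$.

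When $w$ first equals $w_*$, one of $x,z$ equals $w_*$ and the other is at least $w_*$. Follow the former until it reaches $2w_*$. According as it is $z$ or $x$, use
$$g_R-\mu=\frac{x}{x+z}(g_R-\mu^-)\qquad\text{or}\qquad g_L-\mu=\frac{z}{x+z}\Big\{g_L-g_R+\frac{n(g_L-g_0)}z\Big\}.$$
The leading fraction lies in $[1/3,1]$. The other factor has magnitude in $[\gamma/2,3\gamma/2]$, because $2\sqrt{\tau/w_*}=\gamma/2$ and, in the second case, $n\le w_*\le z$. Take $\ell=w_*$ and $\Delta=\gamma/12$, with $\omega=w_*$ on the right and $\omega=w_*-n$ on the left. ∎

### A.4. Proofs of the theorems.

**Proof of Theorem 3.1.** By orthogonality and Lemma A.1(i),
$$\|\hat f_m-f\|^2=\|f-\Pi_mf\|^2+\|\Pi_m\varepsilon\|^2,\qquad\|\Pi_m\varepsilon\|^2\le8\varphi(m)+\xi.\tag{15}$$
Since $\varphi(m)\le4\varphi(k)$, it suffices to bound the bias, and we may assume that $m=4k<T$.

Let $g$ be a best approximation to $f$ with at most $k$ pieces. Put $h=f-g$ and $e=X-g=h+\varepsilon$. Then
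$$\|f-\Pi_mf\|^2\le2\|h\|^2+2V,\qquad\text{where}\quad V=\sum_{R\in\mathcal P_m}V_g(R).$$
Below, "merge" means a merge performed in forming $\mathcal P_m$. By (5), $V$ is the sum of $d_g^2$ over all merges. Fix a deterministic
$$\Lambda\ge\Lambda_0:=\log(eT/k)+\|h\|^2/k,$$
and work on the event $\Omega=\{\xi\le k\Lambda\}$.

*Step 1: two budgets.* For any partition into at most $q$ intervals, Lemma A.1(i) gives
$$\sum_IQ_e(I)\le C(q+k)\Lambda.\tag{16}$$
Before each merge there are at least $2k$ disjoint adjacent pairs, and at least $k$ of them lie within single pieces of $g$. On these $d_X=d_e$. By (5) and (16), the cheapest pair costs at most $C\Lambda$.

The Haar vectors of any $q$ merges are orthonormal, and they are constant on the cells of a partition into at most $3q+1$ intervals. Thus (16) also bounds their sum of $d_e^2$. Since $d_g=d_X-d_e$, there is a universal $C_1\ge1$ such that
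$$\sum_{\text{any $q$ merges}}d_g^2\le C_1(q+k)\Lambda.\tag{17}$$

Next, let $S_1,\dots,S_q$ be regions and let $U_i\subset S_i$ be disjoint sets. After enlarging $C_1$,
$$\sum_i|U_i|\,\bar e_{S_i}^2\le C_1(q+k)\Lambda.\tag{18}$$
To see this, replace $e$ by its means on the partition generated by the ends of the $S_i$. This leaves each $\bar e_{S_i}$ unchanged. Apply Doob's $L^2$ maximal inequality along the nested partitions $\mathcal P_1,\dots,\mathcal P_T$, and then (16).

*Step 2: chains and epochs.* Call a region *mixed* if it has a change-point of $g$ in its interior, and *pure* otherwise. A *junction* is a merge across a change-point of $g$, or a merge of two mixed regions. There are at most $k-1$ of the first kind. Only these can increase the number of mixed regions, so there are at most $2k$ junctions in all.

Every other merge with $d_g\ne0$ is an *absorption*, in which a mixed region takes in a pure neighbour without gaining a change-point. Each junction starts a *chain* of absorptions, possibly empty, which lasts until the next junction involving that region or until $\mathcal P_m$ is reached. All regions of a chain have the same set of interior change-points. The sets belonging to different chains are distinct, and are nested or disjoint.

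Let $\tau=M\Lambda$, with $M\ge C_1$ to be chosen. Divide each chain into *epochs*, ending an epoch as soon as $V_g$ has increased by at least $64\tau$. One incomplete epoch may remain in each chain. Let $\Gamma$ be the total number of complete epochs. Applying (17) to the junctions and to the last absorptions of the complete epochs gives
$$V\le64\tau(\Gamma+2k)+C_1(\Gamma+3k)\Lambda\le65\tau(\Gamma+3k).\tag{19}$$

*Step 3: intervals with short descriptions.* In each chain we maintain an interval $J$, contained in the current region $S$ and with the same interior change-points. Initially, $J$ is the smallest interval containing both neighbouring points of each of these change-points and the final intervals $J$ of any chains joined at the junction.

The region $S$ extends $J$ within the two pieces of $g$ containing the ends of $J$. Hence $V_g(S)-V_g(J)=F(y,z)$ as in (14). At the start of each complete epoch, for as long as this difference is at least $\tau/3$, enlarge $J$ by one of the three extensions of Lemma A.3(i) that fits inside $S$.

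Each enlargement increases $V_g(J)$ by at least $\tau/18$, and by superadditivity these gains are retained at junctions. The total number of enlargements is therefore at most
$$18V/\tau\le1170(\Gamma+3k).\tag{20}$$
This bound does not involve $M$.

During the epoch, keep $J$ fixed and interpolate each absorption continuously. Lemma A.3(ii) gives a side and numbers $\omega,\ell,\Delta$, determined by $J$ and that side. Number the points on that side $1,2,\dots$ away from $J$, and define
$$U=\{i:\omega+1\le i\le\omega+\ell/2\},\qquad W=\{i:\omega+\ell/2<i<\omega+\ell\}.$$
These points lie in one piece of $g$, whose value we call $g_W$, and they are absorbed during this epoch. A point passes from a pure region to a mixed one only once. The sets $U\cup W$ of different epochs are therefore disjoint.

*Step 4: most windows are swept.* By (17), fewer than $k$ merges have $d_g^2>2C_1\Lambda$. Discard the epochs containing them.

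In a remaining epoch, $F$ grows at rate at least $4\Delta^2$ as the chosen coordinate moves through $(\omega,\omega+\ell)$. One absorption thus covers a length of at most
$$\frac{2C_1\Lambda}{4\Delta^2}\le\frac{16C_1\ell}{M}$$
of this interval. For large $M$, some absorption lies wholly within the interval. Since its length is at least one, $\ell\ge M/(16C_1)$. For large $M$ it follows that $|U|\ge\ell/3$, that $D:=|W|\ge\ell/3$, and that (S1) holds. It also follows that every region covered by (S2) belongs to this epoch and contains $U$.

Next, discard an epoch if one of these regions $S$ has $|\bar e_S|>\Delta$. In that case $|U|\bar e_S^2>M\Lambda/96$. By (18), at most $k$ epochs are discarded when $M\ge192C_1$. In the remaining epochs (S2) holds, because $|\bar g_S-g_W|\in[2\Delta,18\Delta]$.

Finally, discard the epochs with $D>T/k$ or $H=\sum_{t\in W}h_t^2>\Lambda$. By disjointness, there are at most $2k$ of them.

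At least $\Gamma-4k$ epochs are retained. Their windows are disjoint, are swept at their respective offsets, and satisfy
$$D\ge\frac{M}{48C_1},\qquad D\Delta^2\ge\frac{M\Lambda}{96}\ge\frac M{192}(\log D+H).$$
For any given $p$, condition (8) therefore holds once $M$ is large enough.

*Step 5: counting descriptions.* We finish with a Peierls-type argument. First record the nested family of change-point sets of the chains, as a word of brackets and change-point markers of length at most $5k$. Then list the chains in a fixed order, with smaller sets first. For each chain record, in sequence,

- the type of each enlargement of $J$;
- "left" or "right" for each retained epoch;
- an end marker.

Given the deterministic $g$ and $\tau$, this word determines all the intervals $J$. Hence it determines all retained windows, with their directions and offsets. By (20), at most $C_2^{q+k}$ words can arise on $\Omega\cap\{\Gamma=q\}$, where $C_2\ge1$ is universal and independent of $M$.

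For a fixed word that can arise, the windows are deterministic and disjoint, so the events supplied by Proposition A.2 are independent. For $q\ge8k$,
$$\mathbb P(\Omega,\ \Gamma=q)\le C_2^{q+k}p^{q-4k}\le(C_2^2\sqrt p\,)^q .$$
Choose $p=e^{-2}C_2^{-4}$, and then fix $M$. Together with (19) and Lemma A.1(i), this gives
$$\mathbb P\{V>C(k+x)\Lambda\}\le2e^{-k\Lambda/4}+2e^{-x},\qquad x\ge0.$$
For $t\ge1$, take $\Lambda=t\Lambda_0$ and $x=t$. Then $\mathbb P(V>Ct^2k\Lambda_0)\le4e^{-t/4}$. Integrating,
$$\mathbb EV\le Ck\Lambda_0=C\{b_k(f)+\varphi(k)\}.$$
With (15), this proves the theorem. ∎

**Proof of Theorem 3.2.** We use the basic inequality of penalised least squares, as in Birgé and Massart (2001). Fix $k$ and put $m=\min(4k,T)$. By (3),
$$\|\hat f_{\hat m}-f\|^2\le\|\hat f_m-f\|^2+2\langle\varepsilon,\hat f_{\hat m}-\hat f_m\rangle+\kappa\varphi(m)-\kappa\varphi(\hat m).$$
The partitions are nested, so the inner-product term is at most
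$$4\|\Pi_{\max(m,\hat m)}\varepsilon\|^2+\tfrac12\|\hat f_{\hat m}-f\|^2+\tfrac12\|\hat f_m-f\|^2 .$$
Lemma A.1(i) and $\kappa\ge32$ now give
$$\|\hat f_{\hat m}-f\|^2\le3\|\hat f_m-f\|^2+4\kappa\varphi(m)+8\xi .$$
Take expectations, apply Theorem 3.1 and minimise over $k$. ∎

**Proof of Theorem 3.3.** Fix $k$, and let $m,g,h$ be as in the proof of Theorem 3.1. Put $v=(2+\delta)\log T$.

Form $\lfloor\tilde m/2\rfloor$ disjoint adjacent pairs in $\mathcal P_{\tilde m}$. All but at most $k-1$ lie within a piece of $g$, and for these $|d_h|+|d_\varepsilon|>\lambda$. For such a pair, either one member has $Q_\varepsilon>v$, or $d_h^2>(\lambda-\sqrt{2v})^2\ge c_\delta\lambda^2$. Hence
$$\tilde m\le2k+2\mathcal N(v)+C_\delta\|h\|^2/\lambda^2,$$
and Lemma A.1(ii) gives $\mathbb E\mathcal N(v)\le C_\delta$.

If $\tilde m\ge m$, the bias of $\mathcal P_{\tilde m}$ is at most that of $\mathcal P_m$. Since $\log(eT)\le\lambda^2$, (15) gives
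$$\|\hat f_{\tilde m}-f\|^2\le\|f-\Pi_mf\|^2+8\tilde m\lambda^2+\xi .$$
If $\tilde m<m$, then $\|\hat f_m-\hat f_{\tilde m}\|^2$ is the sum of the intervening costs, which is at most $4k\lambda^2$. Combining the two cases with Theorem 3.1 proves the result. ∎

**Proof of Theorem 3.4.** Let $\varepsilon_t=Z_t-p$, where the $Z_t$ are iid Bernoulli with $p=T^{-0.82}$. Put
$$\ell=\lceil T^{0.81}\rceil,\qquad\eta=\lfloor T/2\rfloor,\qquad L_0=T^{0.63},\qquad L_1=T^{0.83},\qquad\Delta=(18L_1)^{-1/2}.$$
For large $T$ we have $1/L_0<\ell\Delta/T<\Delta$. Let $f$ equal $2\Delta$ on $[1,\ell]$, $\Delta$ on $(\ell,\eta)$, $1+\Delta$ at $\eta$, and $0$ on $(\eta,T]$.

The hierarchy is that of $f+Z$. Call $\eta$ and the points with $Z_t=1$ *spikes*, and call the runs of other points in $(\ell,T]$ *gaps*. The quantities $p\ell$, $pL_0$, $Tp^2L_0$ and $Te^{-pL_1}$ all tend to zero. Hence, with probability tending to one:

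- $Z_t=0$ on $[1,\ell]$ and at $\eta$;
- on $(\ell,T]$, gaps and single spikes alternate, beginning and ending with a gap;
- all gaps have lengths in $[L_0,L_1]$;
- there are at least $Tp/8$ spikes in $(3T/4,T]$.

On this event, the merges of zero cost come first. They produce the region $S=[1,\ell]$, the gaps and the spikes. We claim that $S$ then absorbs all the other regions from left to right.

Suppose that this has happened so far. Every pair not involving $S$ consists of a spike and a gap, and costs more than $1-1/L_0$. Let $b=\Delta$ if the next region lies in $(\ell,\eta]$, and $b=0$ otherwise. The mean $\mu$ of $f+Z$ on $S$ satisfies
$$\ell\Delta/T\le\mu-b\le2\Delta+1/L_0\le3\Delta .$$
Absorbing a gap therefore costs at most $9\Delta^2L_1=1/2$. Absorbing a spike costs at most
$$\{1-(\mu-b)\}^2\le1-\ell\Delta/T<1-1/L_0 .$$
This proves the claim by induction.

Until $S$ passes $3T/4$, the spikes beyond that point are single regions and are fitted exactly. They contribute at least $(1-p)^2Tp/8$ to the error. Afterwards, $S$ contains at least $T/5$ points with $f_t=\Delta$ and at least $T/5$ with $f_t=0$. The error is then at least $\Delta^2T/10=T^{0.17}/180$. Both bounds exceed $T^{1/6}$ for large $T$.

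For TGUH we use the argument of Fryzlewicz (2018, Theorem 3.1). By Hoeffding's inequality, with probability tending to one all intervals satisfy $Q_\varepsilon\le\lambda_1^2/2$, so all pairs satisfy $|d_\varepsilon|\le\lambda_1$. Every coefficient whose support has no interior change-point is then set to zero, with no error.

There are $O_\rho(\log T)$ passes, and each produces at most three other coefficients. Each of these is estimated with error at most $2\lambda_1$, whether it is retained or not. The overall mean contributes at most $\lambda_1^2/2$. Parseval's identity gives $\|\tilde f-f\|^2\le C_{\rho,\delta}\log^2T$. ∎

## REFERENCES

Acharya, J., Diakonikolas, I., Li, J. and Schmidt, L. (2016). Fast algorithms for segmented regression. *Proceedings of ICML*. arXiv:1607.03990.

Ambroise, C., Dehman, A., Neuvial, P., Rigaill, G. and Vialaneix, N. (2019). Adjacency-constrained hierarchical clustering of a band similarity matrix with application to genomics. *Algorithms for Molecular Biology* **14** 22.

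Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* **3** 203–268.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Annals of Statistics* **37** 157–183.

Fryzlewicz, P. (2007). Unbalanced Haar technique for nonparametric function estimation. *Journal of the American Statistical Association* **102** 1318–1327.

Fryzlewicz, P. (2018). Tail-greedy bottom-up data decompositions and fast multiple change-point detection. *Annals of Statistics* **46** 3390–3421.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Annals of Statistics* **48** 629–654.

Grimm, E. C. (1987). CONISS: a FORTRAN 77 program for stratigraphically constrained cluster analysis by the method of incremental sum of squares. *Computers & Geosciences* **13** 13–35.

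Großwendt, A., Röglin, H. and Schmidt, M. (2019). Analysis of Ward's method. *Proceedings of SODA*. arXiv:1907.05094.

Keogh, E., Chu, S., Hart, D. and Pazzani, M. (2001). An online algorithm for segmenting time series. *Proceedings of ICDM* 289–296.

Lebarbier, E. (2005). Detecting multiple change-points in the mean of Gaussian process by model selection. *Signal Processing* **85** 717–736.

Li, H., Guo, Q. and Munk, A. (2019). Multiscale change-point segmentation: beyond step functions. *Electronic Journal of Statistics* **13** 3254–3296.

Maeng, H. and Fryzlewicz, P. (2024). Detecting linear trend changes in data sequences. *Statistical Papers* **65**. doi:10.1007/s00362-023-01458-5.

Maeng, H., Wang, T. and Fryzlewicz, P. (2026). High-dimensional sparsity-adaptive multiple change-point detection. arXiv:2607.20928.

Park, J., Yang, T., Maeng, H. and Song, H. (2026). Multiple change-point detection via bottom-up scanning. arXiv:2609.31116.

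Randriamihamison, N., Vialaneix, N. and Neuvial, P. (2021). Applicability and interpretability of Ward's hierarchical agglomerative clustering with or without contiguity constraints. *Journal of Classification* **38** 363–389.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* **62** 626–633.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Annals of Statistics* **23** 255–271.

Truong, C., Oudre, L. and Vayatis, N. (2020). Selective review of offline change point detection methods. *Signal Processing* **167** 107299.

Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association* **58** 236–244.
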